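# Causal Effect Identification with a Single Agnostic Proxy of Arbitrary Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proxy of a latent confounder is called agnostic when its causal connections with the treatment and the outcome are unknown. For linear non-Gaussian models, Li and Liu showed that one such proxy identifies the causal effect in five of the eight possible structures, and fails in the three where the treatment affects the proxy. We remove the requirement that the proxy respond linearly to the confounder. The response may be non-monotone, discrete or heteroscedastic, and no moment has to exist. Under two mild assumptions, our algorithm returns exactly the set of effects compatible with the observational distribution. Whenever the response is nonlinear, both assumptions are vacuous, and a single formula identifies the effect in all eight structures. We extend the result to an unknown number of confounders acting additively on one scalar proxy, and we give counterexamples to several further relaxations. Finally, for one confounder and a nonlinear response, we construct an estimator that is asymptotically normal at the parametric rate.

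## 1 Introduction

When a treatment $T$ and an outcome $O$ share an unobserved cause $L$, their association does not reveal the effect of $T$ on $O$. A common remedy is to measure a proxy $Z$ of $L$. The classical non-parametric results need either two proxies or knowledge of how the proxy is generated [2, 3, 4].

In the latent variable linear non-Gaussian acyclic model (lvLiNGAM) [5], one proxy is enough. Kivva et al. [6] treat an *isolated* proxy, which has no edge to or from $T$ and $O$. Tramontano et al. [7] allow the edge $Z\to T$ and several confounders. Li and Liu [1] allow the edges between $Z$ and $(T,O)$ to be arbitrary and unknown. Their main theorem [1, Thm. 7] assumes generic coefficients, finite nonzero fourth cumulants and a nonzero effect. It identifies the effect in the five structures without the edge $T\to Z$, and reports unidentifiability in the other three.

These lvLiNGAM results take the proxy to be linear in the confounder, although this mechanism is often the one we know least about. For example, a biomarker of disease severity may saturate, may be noisier in sicker patients, and may also be shifted by the dose of the drug under study. We leave the response of the proxy to the confounder unspecified and obtain the following results.

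1. **Exact identification (Thm. 5).** Our algorithm returns the exact set of compatible effects. This contains [1, Thm. 7], needs no moments, and covers a zero effect.
2. **All eight structures (Thm. 2).** Every nonlinear proxy identifies the effect, with no genericity or faithfulness condition. The three failures in [1] are therefore specific to linear proxies.
3. **Any number of confounders (Thm. 6).** We determine the compatible effects when several confounders act additively on one agnostic proxy. If every response is curved in the sense of Def. 5, the effect is again identified in all eight structures.
4. **Estimation (Thm. 7).** The formula of Thm. 2 yields an asymptotically normal estimator, however heavy the tails are.

## 2 Preliminary

### § Model

We observe $X=(T,O,Z)$, generated by

$$
\begin{aligned}
T&=a_{TZ}Z+L+\epsilon_T,\\
O&=a_{OT}T+a_{OZ}Z+bL+\epsilon_O,\\
Z&=a_{ZT}T+a_{ZO}O+W.
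\end{aligned}\tag{1}
$$

Here $b\ne0$, and $\epsilon_T$, $\epsilon_O$ and the pair $(L,W)$ are mutually independent. The noises $\epsilon_T,\epsilon_O$ are non-Gaussian, where constants count as Gaussian. **The joint law of $(L,W)$ is arbitrary.** Equivalently, $W=g(L,\epsilon_Z)$ for an unknown function $g$ and an independent noise $\epsilon_Z$. After rescaling $L$, the model of [1] has $W=cL+\epsilon_Z$.

Any of the coefficients $a_{\cdot\cdot}$ may vanish. The nonzero ones must respect one of the causal orders $(Z,T,O)$, $(T,Z,O)$, $(T,O,Z)$, and we do not know which. This gives the eight patterns of edges between $Z$ and $(T,O)$ in [1, Fig. 3]. The causal effect of $T$ on $O$ is $m_{OT}=a_{OT}+a_{OZ}a_{ZT}$.

We write $x[T],x[O],x[Z]$ for the coordinates of $x\in\mathbb R^3$ and $e_T,e_O,e_Z$ for the standard basis. Let $A$ be the matrix of the coefficients $a_{\cdot\cdot}$, and let $v_T,v_O,v_Z$ be the columns of $(I-A)^{-1}$. Then

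$$v_T[T]=1,\qquad v_T[O]=m_{OT},\qquad v_O=(0,1,a_{ZO}),\qquad v_Z[T]=a_{TZ},$$

and

$$X=\epsilon_Tv_T+\epsilon_Ov_O+B,\qquad B=Lu+Wv_Z,\qquad u=v_T+bv_O.\tag{2}$$

We call $P=\operatorname{span}(u,v_Z)$ the *confounding plane*. It contains neither $v_T$ nor $v_O$. The vectors

$$n=(-a_{OT}-b,\ 1,\ ba_{TZ}-a_{OZ}),\qquad r=(-a_{ZT},\ -a_{ZO},\ 1)\tag{3}$$

satisfy $n\cdot X=\epsilon_O-b\epsilon_T$ and $r\cdot X=W$. Moreover, $n^\perp=P$ and $r^\perp=\operatorname{span}(v_T,v_O)$. We also put

$$\zeta(x)=x[Z]-a_{ZO}\,x[O]=r\cdot x+a_{ZT}\,x[T],$$

so that $\zeta(v_O)=0$ and $\zeta(v_T)=a_{ZT}$.

### § Linear and nonlinear proxies

**Definition 1.** The proxy is *linear* if some invertible linear transformation $(S_1,S_2)$ of $(L,W)$ has independent coordinates. It is *locally linear* if, for some such transformation, the joint characteristic function equals the product of the marginal ones near the origin. It is *nonlinear* if it is not locally linear.

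**Assumption 1.** If the proxy is locally linear, then it is linear.

*Remark 1.* This only excludes heavy-tailed laws whose characteristic functions factorize near the origin but not everywhere. It holds for $W=cL+\epsilon_Z$ with any laws. By analytic continuation, it also holds whenever $\mathbb E e^{\delta(|L|+|W|)}<\infty$ for some $\delta>0$.

*Remark 2.* Nonlinearity is the typical case. If third moments exist and $C_{i,j}$ denotes the joint cumulant of $i$ copies of $L$ and $j$ copies of $W$, it suffices that

$$\det\begin{pmatrix}C_{2,0}&C_{1,1}&C_{0,2}\\ C_{3,0}&C_{2,1}&C_{1,2}\\ C_{2,1}&C_{1,2}&C_{0,3}\end{pmatrix}\neq0.$$

Under Asmp. 1, the proxy is also nonlinear in the following cases (see App. A):

- $W=g(L)$, where the support of $L$ is an interval on which $g$ is continuous and not affine.
- $W$ is binary, and the two conditional laws of $L$ are not translates of each other.

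For a linear proxy, $B=S_1d_1+S_2d_2$ with $S_1,S_2$ independent and $(d_1,d_2)$ a basis of $P$. We call $d_j$ a *source* if $S_j$ is non-Gaussian. By Thm. 3 below, the sources are unique up to scale.

**Assumption 2.** If the proxy is linear and $a_{ZT}\neq0$, then every source $d$ with $d[T]\ne0$ has $\zeta(d)\ne0$.

*Remark 3.* For $W=cL+\epsilon_Z$, it suffices that $a_{ZT}+c\ne0$, that is, the paths $L\to Z$ and $L\to T\to Z$ do not cancel. This single inequality follows from the genericity assumption [1, Asmp. 1].

The *identified set* consists of the values of $m_{OT}$ over all models (1) that satisfy Asmps. 1–2 and induce the given law of $X$.

### § Local cumulants

For a random vector $Y$, let $\psi_Y$ be the continuous logarithm of its characteristic function, with $\psi_Y(0)=0$. It exists on any ball around the origin on which the characteristic function has no zero. It need not be differentiable, so all its derivatives are taken in the sense of distributions. A *form* is a real homogeneous polynomial of positive degree, or the zero polynomial.

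**Definition 2.** For a smooth function $f$ compactly supported in such a ball, the *local cumulant* of $X$ in the directions $h_1,\dots,h_k$ is

$$C_f(h_1,\dots,h_k)=(-1)^k\int\psi_X(t)\,\partial_{h_1}\cdots\partial_{h_k}f(t)\,dt.$$

A form $p$ *annihilates* $Y$ if $p(\partial)\psi_Y=0$ near the origin. We write $I_k(Y)$ for the vector space of annihilators of degree $k$.

Thus $I_k(X)$ is the space of linear relations satisfied by all local cumulants of order $k$ near the origin. Local cumulants always exist. When moments exist and $f$ concentrates at the origin, they tend to $i^k$ times the ordinary cumulants.

Non-Gaussianity enters through the following classical result.

**Marcinkiewicz Theorem** (see [8]). *If $S$ is a real random variable and $\psi_S$ agrees with a polynomial near the origin, then $S$ is Gaussian.*

## 3 Main Results

### 3.1 High-level Intuition

If $W=cL+\epsilon_Z$, the confounder moves $X$ along one fixed direction, just as $\epsilon_T$ does. When the edge $T\to Z$ is present, these two variables can exchange roles. This exchange is the obstruction found in [1].

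A nonlinear response spreads the confounder over the whole plane $P$, which a single noise cannot imitate. To locate $P$, note that $\partial_n$ removes the term $B$ of (2) from $\psi_X$, while $\partial_r$ removes the other two terms. Hence $\partial_n\partial_r\psi_X=0$. For a nonlinear proxy, this turns out to be the only second-order relation, so factorizing it reveals $n$. The variable $n\cdot X$ then shares exactly one noise with $T$, namely $\epsilon_T$, and tracking this noise into $O$ gives the effect.

### 3.2 Detailed Analysis

#### § Nonlinear proxies

The observational distribution tells us whether the proxy is nonlinear.

**Theorem 1.** *If the proxy is nonlinear, then $I_2(X)$ is spanned by $(n\cdot x)(r\cdot x)$. Otherwise, $\dim I_2(X)\ge2$.*

Acyclicity tells the two factors apart. In (3), either $a_{ZO}=0$ or $a_{TZ}=a_{OZ}=0$, so $n[Z]\,r[O]=0$. Hence

$$|n[O]\,r[Z]|>|n[Z]\,r[O]|.\tag{4}$$

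This inequality is unchanged by rescaling the factors and is reversed by exchanging them.

**Theorem 2.** *Suppose the proxy is nonlinear. Then $n$ is determined up to scale by Thm. 1 and (4), and in each of the eight structures*

$$m_{OT}=\frac{C_f(n,e_T,e_O)}{C_f(n,e_T,e_T)}\tag{5}$$

*for every $f$ that makes the denominator nonzero. Such an $f$ exists in every neighborhood of the origin.*

#### § Linear proxies

For a linear proxy, we generate finitely many candidates for $v_T$ and then decide which of them can occur.

**Theorem 3.** *Suppose the proxy is linear. The common real zero set $\mathcal D$ of $I_3(X)$ is the union of the lines spanned by $v_T$, $v_O$ and the sources. Among the numbers $\alpha$ with $(0,1,\alpha)\in\mathcal D$, the one of least absolute value is $a_{ZO}$.*

In particular, the law of $X$ determines $v_O$ and $\zeta$.

**Definition 3.** Let $\mathcal C=\{w\in\mathcal D:w[T]=1\}$. If $\zeta$ vanishes at some point of $\mathcal C$, the *candidates* are the points of $\mathcal C$ where it vanishes. Otherwise, all points of $\mathcal C$ are candidates.

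**Definition 4.** A candidate $w$ is *admissible* if there is $h\in\mathbb R^3$ such that

1. $h[O]=1$, $a_{ZO}\,h[Z]=0$ and $h\cdot w\ne0$;
2. $h$ is orthogonal to every line of $\mathcal D$ other than $\mathbb Rw$ and $\mathbb Rv_O$;
3. $(h\cdot x)\big(\zeta(x)-\zeta(w)\,x[T]\big)\in I_2(X)$.

Apart from $h\cdot w\neq0$, these conditions are linear equations in $h$.

**Theorem 4.** *Suppose the proxy is linear and Asmp. 2 holds. The identified set is $\{w[O]: w\text{ is an admissible candidate}\}$.*

**Corollary 1.** *Let $W=cL+\epsilon_Z$, where $\epsilon_Z$ is independent of $L$, $c\ne0$ and $a_{ZT}+c\ne0$. If $a_{ZT}\ne0$ and $L$ is non-Gaussian, the identified set is $\{m_{OT},\ m_{OT}+b+ca_{OZ}\}$. Otherwise, it is $\{m_{OT}\}$.*

Cor. 1 recovers the classification of [1]. It also shows that the five identifiable structures stay identifiable when the competing models may have nonlinear proxies.

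#### § Identification algorithm

> **Algorithm 1: Identification with a proxy of arbitrary mechanism.**
>
> **Input:** the law of $X=(T,O,Z)$.
>
> 1. Compute $I_2(X)$.
> 2. If $\dim I_2(X)=1$, factorize a generator, select $n$ by (4), and **return** the value (5).
> 3. Otherwise, obtain $\mathcal D$ and $a_{ZO}$ from $I_3(X)$ as in Thm. 3.
> 4. **Return** $w[O]$ for every admissible candidate $w$.

**Theorem 5 (main theorem).** *Under Asmps. 1–2, Alg. 1 returns exactly the identified set, which has at most three elements. If the proxy is nonlinear, it returns $m_{OT}$ alone, whichever of the eight structures holds. In that case, every model (1) with the same observational law has the same effect.*

## 4 Extensions

### 4.1 Multiple Latent Confounders

We keep the single scalar proxy and allow an unknown finite number $l\ge1$ of confounders:

$$
\begin{aligned}
T&=a_{TZ}Z+\textstyle\sum_iL_i+\epsilon_T,\\
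O&=a_{OT}T+a_{OZ}Z+\textstyle\sum_ib_iL_i+\epsilon_O,\\
Z&=a_{ZT}T+a_{ZO}O+\textstyle\sum_iW_i.
\end{aligned}\tag{6}
$$

The $b_i$ are distinct and nonzero. The pairs $(L_i,W_i)$ and the non-Gaussian noises $\epsilon_T,\epsilon_O$ are mutually independent. The coefficients $a_{\cdot\cdot}$ are as in (1). Nonlinearity alone is no longer enough.

**Proposition 1.** *There are two models (6) with $l=2$, an isolated proxy and only nonlinear pairs $(L_i,W_i)$ that have the same observational law and have effects $0$ and $1$.*

We therefore use a stronger notion.

**Definition 5.** A pair $(L,W)$ is *curved* if no nonzero form annihilates it. It is *straight with slope $c$* if $W-cL$ is independent of $L$.

**Proposition 2.** *Let $W=g(L)+\xi$, where $\xi$ is independent of $L$ and otherwise arbitrary. The pair $(L,W)$ is curved in each of the following cases.*

*(i) The support of $L$ is a compact interval, on which $g$ is differentiable and not affine.*

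*(ii) $L$ has an exponential moment, $g$ is locally bounded, and $|g(L)|$ has all moments but no exponential moment.*

Case (ii) covers every polynomial of degree at least two of a Laplace confounder, and every polynomial of degree at least three of a Gaussian one.

Let $J$ index the straight pairs with non-Gaussian $L_i$, and let $c_i$ be their slopes.

**Assumption 3.** Every pair is curved or straight. If $a_{ZT}\ne0$, then $a_{ZT}+c_i\ne0$ for all $i\in J$.

**Theorem 6.** *(a) If all pairs are curved, then every model (6) with the same observational law has the same effect. The competing model may have any structure, any number of confounders and arbitrary pairs.*

*(b) Within the class of models (6) that satisfy Asmp. 3, the set of effects compatible with the observational law is exactly*

$$\{m_{OT}\}\ \cup\ \{m_{OT}+b_i+c_ia_{OZ}\ :\ i\in J,\ \text{and } a_{ZT}\neq0\text{ or }c_i=0\}.$$

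Thus a curved confounder never creates ambiguity in this class. A straight one does so only if the treatment affects the proxy or the proxy has no direct response to that confounder.

### 4.2 Limits of Further Generalization

The restrictions that remain in (1) cannot simply be dropped.

**Proposition 3.** *(i) If $\epsilon_T,\epsilon_O$ may both be Gaussian, then for every law of $(L,W)$ there is a model with a continuum of compatible effects.*

*(ii) If the proxy may be an arbitrary function of $(T,L,\epsilon_Z)$, then every model (1) with an isolated proxy and non-Gaussian $L$ is also compatible with the effect $m_{OT}+b$.*

*(iii) If the confounder may also enter $T$ and $O$ nonlinearly, then some lvLiNGAM with an isolated proxy has a continuum of compatible effects.*

## 5 Related Work

The closest work is that of Li and Liu [1]. We take from it the problem of an agnostic proxy and the strategy of generating candidates and then filtering them. For fully linear models, Salehkaleybar et al. [9] enumerate the compatible effects under faithfulness, Tramontano et al. [10] characterize identifiability graphically, and Dai et al. [11] characterize distributional equivalence. These results rest on overcomplete independent component analysis, which does not apply to a nonlinear pair $(L,W)$. The exchange of a noise with a confounder goes back to [5, 9]. The case of Thm. 6(b) in which every pair is straight is essentially known from [9]; our contribution there concerns curved pairs. Tramontano et al. [12] allow general nonlinear confounding in a known graph, but this gives no identification when all three error terms may be arbitrarily dependent.

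Outside lvLiNGAM, Vollmer et al. [4] identify effects from a single proxy whose mechanism is known, and Xu and Gretton [13] do so for a deterministic outcome. Both take the proxy to be isolated. Kivva et al. [14] identify a linear effect when one component of the model changes between environments. Their case of a changing confounder is close to our case of a binary isolated proxy. Lewbel et al. [15] use no proxy and resolve the exchange by a sign restriction.

Our main tool is also classical. Removing independent summands from a log characteristic function underlies the Darmois–Skitovitch theorem [8]. Derivatives of this function are used for source separation by Yeredor [16] and by Comon and Rajih [17], and for errors-in-variables regression with dependent regressors by Ben-Moshe [18]. To our knowledge, identification with both an unknown proxy mechanism and unknown edges, including edges from the treatment and the outcome, is new.

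## 6 Estimation

Suppose the proxy in (1) is nonlinear and we have $N$ independent observations. Fix an open ball $\Omega$ around the origin such that the characteristic function of $X$ has no zero on its closure. Fix real functions $f_1,f_2,\dots$ with dense span in $C_c^\infty(\Omega)$, scaled so that the partial derivatives of $f_j$ up to order three are bounded by $2^{-j}$.

Let $\hat\psi$ be the logarithm of the empirical characteristic function, and let $\hat C_j$ be $C_{f_j}$ computed from $\hat\psi$. The estimator is defined in three steps, and is set to zero if a step is undefined.

1. Let $\hat Q$ minimize $\sum_j|\int\hat\psi\,Q(\partial)f_j|^2$ over quadratic forms with unit coefficient vector.
2. Let $\lambda_+,\lambda_-$ be the largest and smallest eigenvalues of the matrix of $\hat Q$, with unit eigenvectors $y_+,y_-$. Label the two vectors $\sqrt{\lambda_+}\,y_+\pm\sqrt{-\lambda_-}\,y_-$ as $\hat n,\hat r$ so that (4) holds.
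3. Set
$$\hat m=\frac{\operatorname{Re}\sum_j\hat C_j(\hat n,e_T,e_O)\,\overline{\hat C_j(\hat n,e_T,e_T)}}{\sum_j|\hat C_j(\hat n,e_T,e_T)|^2}.$$

**Theorem 7.** *For every model (1) with a nonlinear proxy, $\sqrt N(\hat m-m_{OT})$ converges in distribution to a centered normal law.*

The estimator involves no independence test and no selection of a structure.

## 7 Conclusion

A single agnostic proxy does not have to respond linearly to the confounder. With one confounder, we determined the identified set for an arbitrary response, and showed that any nonlinearity reduces it to a point. Curved additive responses do the same for any number of confounders.

**Limitations.** The edges among observed variables remain linear, as do the effects of the confounders on $T$ and $O$. Thm. 6 does not classify pairs that are neither curved nor straight, and it does not cover proxies in which confounders interact. Thms. 4 and 6 are population results. Thm. 7 takes $\Omega$ as given and is pointwise, so it gives no uniform guarantee near linear proxies. We report no experiments.

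## References

[1] X.-C. Li and T. Liu. Causal effect identification with a single agnostic proxy. *NeurIPS*, 2026.

[2] M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101(2), 2014.

[3] W. Miao, Z. Geng, and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4), 2018.

[4] S. Vollmer, N. Pfister, and S. Weichwald. Identifying causal effects using a single proxy variable. arXiv:2604.09135, 2026.

[5] P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49(2), 2008.

[6] Y. Kivva, S. Salehkaleybar, and N. Kiyavash. A cross-moment approach for causal effect estimation. *NeurIPS*, 2023.

[7] D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton, and N. Kiyavash. Causal effect identification in lvLiNGAM from higher-order cumulants. *ICML*, 2025.

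[8] A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[9] S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 21(39), 2020.

[10] D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton, and N. Kiyavash. Causal effect identification in LiNGAM models with latent confounders. *ICML*, 2024.

[11] H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.

[12] D. Tramontano, M. Drton, and J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024.

[13] L. Xu and A. Gretton. Kernel single proxy control for deterministic confounding. *AISTATS*, 2025.

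[14] Y. Kivva, S. Akbari, S. Salehkaleybar, and N. Kiyavash. Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756, 2025.

[15] A. Lewbel, S. M. Schennach, and L. Zhang. Identification of a triangular two equation system without instruments. cemmap working paper CWP41/20, 2020.

[16] A. Yeredor. Blind source separation via the second characteristic function. *Signal Processing*, 80(5), 2000.

[17] P. Comon and M. Rajih. Blind identification of under-determined mixtures based on the characteristic function. *Signal Processing*, 86(9), 2006.

[18] D. Ben-Moshe. Identification of linear regressions with errors in all variables. arXiv:1404.1473, 2020 version.

## A Important Lemmas

We repeatedly use two facts: $\psi$ is additive over independent summands, and the product of an annihilator with a form is an annihilator.

**Lemma 1.** *Let $Y=GS$, where the matrix $G$ has full column rank. A form $p$ annihilates $Y$ iff $p\circ G$ annihilates $S$. In particular, every form vanishing on the range of $G$ annihilates $Y$. The converse holds if $S$ is a non-Gaussian scalar or a curved pair.*

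*Proof.* We have $\psi_Y(t)=\psi_S(G^\top t)$, so $p(\partial)\psi_Y$ is the pullback of $(p\circ G)(\partial)\psi_S$ by the surjection $G^\top$. One vanishes near the origin iff the other does. For a curved pair, the converse is Def. 5. For a scalar, a nonzero annihilator would make $\psi_S$ a polynomial near the origin, and the Marcinkiewicz Theorem would make $S$ Gaussian. □

**Lemma 2.** *Let $X=Y_1+\dots+Y_k$, where the $Y_j$ are independent and $Y_j$ takes values in a subspace $E_j$.*

*(a) If $x\notin\bigcup_jE_j$, then some annihilator of $X$ is nonzero at $x$.*

*(b) Suppose $E_1$ is contained in no other $E_j$, and every annihilator of $Y_1$ vanishes on $E_1$. Then every annihilator of $X$ vanishes on $E_1$.*

*Proof.* (a) For each $j$, take a linear form that vanishes on $E_j$ but not at $x$. Their product annihilates every $Y_j$.

(b) For each $j\ge2$, take a linear form that vanishes on $E_j$ but not identically on $E_1$. Their product $q$ does not vanish identically on $E_1$. If $p$ annihilates $X$, then $pq$ annihilates $X$ and $Y_2,\dots,Y_k$, and hence $Y_1$. So $pq$ vanishes on $E_1$, and therefore so does $p$. □

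**Lemma 3.** *A pair $(L,W)$ has a nonzero quadratic annihilator iff it is locally linear.*

*Proof.* If the characteristic function of $S=(S_1,S_2)$ factorizes near the origin, then $x_1x_2$ annihilates $S$, and Lem. 1 applies.

Conversely, by Lem. 1 we may pass to an invertible linear transformation $S$ for which the annihilator is, up to sign, one of the following.

- For $x_1x_2$, we have $\partial_1\partial_2\psi_S=0$ on a square around the origin. Mollifying and using continuity gives $\psi_S(t_1,t_2)=\psi_S(t_1,0)+\psi_S(0,t_2)$ near the origin.
- For $x_1^2$, the function $\psi_S(\cdot,0)$ is affine near the origin, so $S_1$ is constant.
- For $x_1^2+x_2^2$, the function $\psi_S$ is smooth near the origin by Weyl's lemma. Hence second moments exist, and $\operatorname{Var}S_1+\operatorname{Var}S_2=-\Delta\psi_S(0)=0$.

In each case, the characteristic function factorizes near the origin. □

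*Justification of Remark 2.* Suppose $Q$ is a quadratic annihilator of $(L,W)$. Evaluating $Q(\partial)\psi$ and its two first derivatives at the origin puts the coefficient vector of $Q$ in the kernel of the displayed matrix. Lem. 3 gives the first claim.

The support of a linear pair is a linear image of a product set. If it is connected and has empty interior, it lies in a line. So it cannot be the graph of a continuous non-affine function on an interval.

If a binary $W$ is a linear combination of independent $S_1,S_2$, then only one of the two terms is nonconstant, since otherwise $W$ would take at least three values. Hence $L=cW+S$ with $S$ independent of $W$, and the conditional laws are translates. □

## B Proofs of the Results in Sec. 3.2

**Proof of Theorem 1.** The form $(n\cdot x)(r\cdot x)$ vanishes on $P$, $v_T$ and $v_O$. By (2) and Lem. 1, it lies in $I_2(X)$.

Suppose the proxy is nonlinear, and let $Q\in I_2(X)$. Lem. 2(b), applied to (2), gives $Q(v_T)=Q(v_O)=0$. So $Q$ annihilates $\epsilon_Tv_T$ and $\epsilon_Ov_O$, and hence $B$. By Lems. 1 and 3, $Q$ vanishes on $P$. Thus $Q(x)=(n\cdot x)(h\cdot x)$ for some $h$. Since $n\cdot v_T=-b$ and $n\cdot v_O=1$ are nonzero, $h$ is orthogonal to $v_T$ and $v_O$. So $h$ is a multiple of $r$.

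If the proxy is locally linear, then $\psi_B(t)=\psi_{S_1}(d_1\cdot t)+\psi_{S_2}(d_2\cdot t)$ near the origin for some basis $(d_1,d_2)$ of $P$. Every quadratic form vanishing at $v_T,v_O,d_1,d_2$ then annihilates $X$. These forms constitute a space of dimension at least $6-4=2$. □

**Proof of Theorem 2.** The linear factors of a generator of $I_2(X)$ are unique up to scale and order, and (4) fixes the order.

On any ball where $\psi_X$ is defined, the characteristic functions of the three terms of (2) have no zero, and

$$\psi_X(t)=\psi_{\epsilon_T}(v_T\cdot t)+\psi_{\epsilon_O}(v_O\cdot t)+\psi_B(t).$$

The operator $\partial_n$ removes the last term. The operator $\partial_{e_T}$ removes the middle one, because $v_O[T]=0$. Hence, for every $h$,

$$\partial_n\partial_{e_T}\partial_h\psi_X=-b\,(h\cdot v_T)\,\psi_{\epsilon_T}'''(v_T\cdot t).$$

Taking $h=e_O$ and $h=e_T$ gives $C_f(n,e_T,e_O)=m_{OT}\,C_f(n,e_T,e_T)$. By the Marcinkiewicz Theorem, $\psi_{\epsilon_T}'''$ vanishes on no neighborhood of the origin, so a suitable $f$ exists. □

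**Proof of Theorem 3.** The decomposition $X=\epsilon_Tv_T+\epsilon_Ov_O+S_1d_1+S_2d_2$ has independent terms on four distinct lines. By Lem. 2(b), every cubic annihilator vanishes on the lines that carry a non-Gaussian term.

Let $x$ lie on none of the non-Gaussian lines. We cover these lines by three planes that avoid $x$. This is immediate if there are at most three lines. If there are four, note that $P$ and $\operatorname{span}(v_T,d_1)$ meet only in $\mathbb Rd_1$. One of them therefore avoids $x$ and covers two lines, and we use one more plane for each remaining line. The product of the three linear forms annihilates the non-Gaussian terms. It also annihilates the Gaussian terms, whose $\psi$ has degree at most two. So $x\notin\mathcal D$.

We have $(0,1,a_{ZO})=v_O\in\mathcal D$, which settles the last claim when $a_{ZO}=0$. If $a_{ZO}\ne0$, then $v_Z=e_Z$. Since $u[T]=1$, the vectors of $P$ with zero $T$-coordinate are multiples of $e_Z$. Hence $v_O$ is the only point of $\mathcal D$ of the form $(0,1,\alpha)$. □

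**Proof of Theorem 4.**

*Every compatible effect is returned.* By Thm. 1 and Asmp. 1, every compatible model has a linear proxy. By Thm. 3, the admissible candidates depend only on the law of $X$. It therefore suffices to show that $v_T$ is an admissible candidate in every model with a linear proxy that satisfies Asmp. 2.

If $a_{ZT}=0$, then $\zeta(v_T)=0$. If $a_{ZT}\ne0$, then $\zeta$ has no zero on $\mathcal C$, by Asmp. 2. In both cases $v_T$ is a candidate.

Now take $h=n$ in Def. 4. Condition 1 follows from (3) and $n\cdot v_T=-b$. Condition 2 holds because the sources lie in $P$. Condition 3 holds because $\zeta(x)-\zeta(v_T)x[T]=r\cdot x$.

*Every returned value is compatible.* Let $w\ne v_T$ be an admissible candidate, with $h$ as in Def. 4. Then $w$ is a rescaled source, so we can write $B=S_1w+S_2d$ with $S_1$ non-Gaussian.

Put $\rho(x)=\zeta(x)-\zeta(w)x[T]$. This nonzero linear form vanishes at $w$ and $v_O$. Since $(w,v_O,d)$ is a basis, $\rho(d)\ne0$. The annihilator $(h\cdot x)\rho(x)$ vanishes at $w$ and $v_O$, and also at $v_T$ by Condition 2. So it annihilates $S_2d$, which means that $h\cdot d=0$ or $S_2$ is constant.

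Let $B'=\epsilon_Tv_T+S_2d$, omitting the second term if $S_2$ is constant. Then $B'$ takes values in $h^\perp$, and up to a constant vector,

$$X=S_1w+\epsilon_Ov_O+B'.$$

Define

$$v_T'=w,\qquad v_O'=v_O,\qquad v_Z'=(0,-h[Z],1),\qquad b'=-h\cdot w\ne0.$$

Since $a_{ZO}h[Z]=0$, the matrix $M'$ with columns $v_T',v_O',v_Z'$ is unit triangular in the order $(T,Z,O)$ or $(T,O,Z)$. Thus $A'=I-M'^{-1}$ is a permitted coefficient matrix.

The vectors $u'=w+b'v_O$ and $v_Z'$ form a basis of $h^\perp$, so $B'=L'u'+W'v_Z'$ for a pair $(L',W')$ independent of $(S_1,\epsilon_O)$. Set $\epsilon_T'=S_1$, and absorb the constant vector into $\epsilon_T'$, $\epsilon_O$ and $W'$. This gives a model (1) with the same law and with effect $w[O]$.

The new proxy is linear, so Asmp. 1 holds. Moreover, $a_{ZO}'=a_{ZO}$ and $a'_{ZT}=\zeta(w)$. If $\zeta(w)\ne0$, then $\zeta$ has no zero on $\mathcal C$, by Def. 3. The new sources lie in $\mathcal D$, so Asmp. 2 holds as well. □

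**Proof of Corollary 1.** Here $B=Lw+\epsilon_Zv_Z$ with $w=u+cv_Z$. If $a_{ZT}=0$, then $\zeta(v_T)=0$, $\zeta(w)=c$ and $\zeta(v_Z)=1$. So $v_T$ is the only candidate.

If $a_{ZT}\ne0$, then $v_Z=(0,a_{OZ},1)$, $w[T]=1$ and $\zeta(w)=a_{ZT}+c\ne0$. So Asmp. 2 holds, and the candidates are $v_T$ and, when $L$ is non-Gaussian, $w$. The vector $h=(-a_{OT},1,-a_{OZ})$ is orthogonal to $v_T$ and $v_Z$ and has $h\cdot w=b$. The form in Condition 3 then vanishes at $v_T,v_O,w,v_Z$, so $w$ is admissible. Finally, $w[O]=m_{OT}+b+ca_{OZ}$. □

**Proof of Theorem 5.** If the proxy is nonlinear, then $\dim I_2(X)=1$. By Thm. 1, every model (1) with the same law also has a nonlinear proxy. By Thm. 2, all these models have the effect (5).

Otherwise, $\dim I_2(X)\ge2$ and the proxy is linear by Asmp. 1, so Thm. 4 applies. The set $\mathcal D$ has at most four lines, and $\mathbb Rv_O$ contains no candidate. □

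## C Extension 1: Multiple Latent Confounders

### C.1 Identification

**Proof of Theorem 6.** Put $u_i=v_T+b_iv_O$ and $P_i=\operatorname{span}(u_i,v_Z)$. These planes are distinct, any two meet in $\mathbb Rv_Z$, and none contains $v_T$ or $v_O$. For a straight pair, put $\xi_i=W_i-c_iL_i$ and $w_i=u_i+c_iv_Z$. When every pair is curved or straight,

$$X=\epsilon_Tv_T+\epsilon_Ov_O+\sum_{\text{curved}}(L_iu_i+W_iv_Z)+\sum_{\text{straight}}L_iw_i+\Big(\sum_{\text{straight}}\xi_i\Big)v_Z,$$

with independent terms. The only containments among their subspaces are $\mathbb Rv_Z\subset P_i$.

Let $\mathcal V$ be the common real zero set of all annihilators of $X$. A Gaussian term does not affect $\mathcal V$, since we may multiply a form by the cube of a linear form that is nonzero at a given point. By Lems. 1–2, $\mathcal V$ is the union of

- the planes $P_i$ of the curved pairs;
- the lines through $v_T$, $v_O$ and $w_i$ for $i\in J$;
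- possibly the line $\mathbb Rv_Z$.

(a) Here $\mathcal V=\bigcup_iP_i\cup\mathbb Rv_T\cup\mathbb Rv_O$. Mark a competing model by primes. By Lem. 2(a), $\mathcal V$ is contained in the union of the planes $P'_j$ and two lines. So every $P_i$ equals some $P'_j$, and therefore does not contain $v_T'$. By Lem. 2(b), $v_T'\in\mathcal V$. Since $v_T'[T]=1$ and $v_O[T]=0$, we get $v_T'=v_T$.

(b) Let $\mathcal D$ be the union of the lines of $\mathcal V$ that lie in no plane contained in $\mathcal V$. It consists of the lines through $v_T$, $v_O$, the $w_i$ with $i\in J$, and possibly $v_Z$.

If $a_{ZO}\ne0$, then $v_Z=e_Z$ and $w_i[T]=1$. So the rule of Thm. 3 again recovers $a_{ZO}$, and the candidates of Def. 3 depend only on the law of $X$. They are as follows.

- If $a_{ZT}=0$, then $\zeta(v_T)=0$, $\zeta(w_i)=c_i$ and $\zeta(v_Z)=1$. The candidates are $v_T$ and the $w_i$ with $i\in J$ and $c_i=0$.
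- If $a_{ZT}\ne0$, then $v_Z[T]=0$, $w_i[T]=1$ and $\zeta(w_i)=a_{ZT}+c_i\ne0$. The candidates are $v_T$ and all $w_i$ with $i\in J$.

Their $O$-coordinates form the set in the theorem. Since $v_T$ is a candidate in every model of the class, every compatible effect belongs to this set.

Conversely, let $w_i$ be a candidate, and let $M'$ have columns $w_i,v_O,v_Z$. If $a_{TZ}=0$, then $M'$ is unit triangular in an order that starts with $T$. If $a_{TZ}\ne0$, then $a_{ZT}=a_{ZO}=0$ and $w_i[Z]=\zeta(w_i)=0$, so $M'$ is unit triangular in the order $(Z,T,O)$.

Take $A'=I-M'^{-1}$, take $L_i$ as the new treatment noise, and substitute $v_T=w_i-b_iv_O-c_iv_Z$. The new pairs are

- $(\epsilon_T,\ \xi_i-c_i\epsilon_T)$, with coefficient $-b_i$;
- $(L_j,\ W_j-c_iL_j)$ for $j\ne i$, with coefficient $b_j-b_i$.

These coefficients are distinct and nonzero. Straight pairs stay straight, and curved pairs stay curved by Lem. 1. We have $a_{ZT}'=a_{ZT}+c_i$, which is nonzero only if $a_{ZT}\ne0$. In that case, the sums appearing in Asmp. 3 are $a_{ZT}$ and $a_{ZT}+c_j$ for $j\in J\setminus\{i\}$, and all are nonzero. So the new model lies in the class and has effect $w_i[O]$. □

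### C.2 Nonlinear and Curved Pairs

**Proof of Proposition 1.** Let $G_0,G_1,G_2,G_3$ be independent gamma variables with unit scale and shapes $1,2,1,1$. Put

$$U_0=\log G_0,\qquad U_1=2\log G_1,\qquad U_2=\log G_2+\log G_3.$$

In both models, $T=U_0+U_1+U_2$ and $O=U_1+2U_2+\epsilon_O$.

| Effect | $\epsilon_T$ | $(L_1,W_1)$ | $(L_2,W_2)$ | $(b_1,b_2)$ |
|---|---|---|---|---|
| $0$ | $U_0$ | $(U_1,G_1)$ | $(U_2,G_3)$ | $(1,2)$ |
| $1$ | $U_1$ | $(U_0,G_0)$ | $(U_2,G_2+G_3)$ | $(-1,1)$ |

A gamma variable of shape $\kappa$ satisfies $\mathbb E[G^xe^{sG}]=\mathbb E[G^x](1-s)^{-\kappa-x}$. Hence, near the origin, both models have

$$\mathbb E\,e^{xT+y(O-\epsilon_O)+sZ}=\mathbb E\,e^{xT+y(O-\epsilon_O)}\cdot(1-s)^{-(3+3x+4y)}.$$

So their observational laws agree.

Each of the four pairs has a cumulant generating function $k(x)-(\alpha+\beta x)\log(1-s)$ with $\alpha,\beta,k''(0)>0$. At $x=0$, its three second derivatives are $k''(0)$, $\beta/(1-s)$ and $\alpha/(1-s)^2$. These are linearly independent, so each pair is nonlinear by Lem. 3. □

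**Proof of Proposition 2.** Put $Y=g(L)$. If $p(x,s)$ annihilates $(L,Y+\xi)$, then $x\,p(x,s)$ annihilates $(L,Y)$. So it suffices to derive a contradiction from a nonzero annihilator $p$ of $(L,Y)$.

*Case (i).* The function $K(\theta)=\log\mathbb Ee^{\theta\cdot(L,Y)}$ is real analytic on $\mathbb R^2$, so $p(\partial)K=0$ everywhere. Let $\Gamma$ be the convex hull of the graph of $g$. It is compact and has nonempty interior.

As $R\to\infty$, $K(R\theta)/R$ converges, locally boundedly, to the support function $\sigma$ of $\Gamma$. Therefore $p(\partial)\omega=0$ for the width function

$$\omega(\theta)=\sigma(\theta)+\sigma(-\theta)=\tfrac12\int_{\partial\Gamma}|\theta\cdot\tau(y)|\,dy.$$

Here $\tau$ is the unit tangent and $dy$ is arc length. The last equality holds because the total variation of $\theta\cdot y$ around $\partial\Gamma$ is twice the width.

The Laplacian of $|\theta\cdot\tau|$ is $2\delta(\theta\cdot\tau)$, whose Fourier transform is a fixed positive multiple of length measure on $\mathbb R\tau$. So the Fourier transform of $\Delta\omega$ is a positive measure $\nu$, obtained by integrating these length measures over $y$. From $p\,\nu=0$ we get $p(\tau(y))=0$ for almost every $y$.

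A nonzero binary form vanishes in finitely many directions, and $\Gamma$ has two supporting lines in each direction. Finitely many segments thus cover almost all of $\partial\Gamma$, and being closed, they cover all of it. So $\Gamma$ is a polygon.

It has at least three vertices, all on the graph, so one of them lies above an interior point $x_0$ of the interval. Two linearly independent linear functions are maximized over the graph at this vertex. Both must vanish on $(1,g'(x_0))$, which is impossible.

*Case (ii).* All moments exist, so the formal cumulant series $K(x,s)$ of $(L,Y)$ satisfies $p(\partial)K=0$. After multiplying $p$ by a constant and a power of $x$, we have

$$p=x^k\Big(s^d+\sum_{j=1}^dp_jx^js^{d-j}\Big),\qquad k\ge2\text{ even}.$$

*Step 1: the series $F(s)=\partial_x^kK(0,s)$ converges near zero.* Let $F_{a,c}=\partial_x^{k+a}\partial_s^cK(0,0)$. By Cauchy–Schwarz, each function $\mathbb E[Y^je^{xL}]$ is analytic near $x=0$, and hence so is each $\partial_s^cK(x,0)$. Thus there is $D\geq1$ such that $|F_{a,c}|\le D^{a+c+1}(a+c)!$ for all $a$ and all $c<d$.

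For $c\ge d$, the equation gives $F_{a,c}=-\sum_jp_jF_{a+j,c-j}$. With $\Lambda=\max(1,\sum_j|p_j|)$, induction on $c$ yields

$$|F_{a,c}|\le\Lambda^cD^{a+c+1}(a+c)!.$$

Taking $a=0$ proves the claim.

*Step 2: a ring of series.* Let $\mu_j(s)=\sum_c\mathbb E[L^jY^c]s^c/c!$. The relation between moments and cumulants expresses $\mu_k$ as a polynomial in $F,\mu_0,\mu_0^{-1},\mu_1,\dots,\mu_{k-1}$.

Put $\alpha_c=\mathbb E[L^k|Y|^c]/c!$. The variable $Y$ is bounded on $\{|L|\le1\}$ and $|Y|$ has no exponential moment, so $\sum_c\alpha_c\rho^c=\infty$ for every $\rho>0$. For even $m$, define $\rho_m>0$ by

$$\sum_{c=1}^m\alpha_c\rho_m^c=1.$$

Then $\rho_m\to0$. For a formal series $y=\sum_cy_cs^c$, put $\|y\|_m=\sum_{c=1}^m|y_c|\rho_m^c$. Call $y$ *small* if $\|y\|_m\to0$ along even $m$. We have

$$\|yz\|_m\le|y_0|\,\|z\|_m+|z_0|\,\|y\|_m+\|y\|_m\|z\|_m,$$

so the small series form a ring. By the geometric series, the inverse of a small series with nonzero constant term is small. Convergent series, including $F$, are small.

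For $j<k$ and $R\ge1$, splitting the expectation at $|L|=R$ gives

$$\|\mu_j\|_m\le R^j\Big(\exp\big(\rho_m\sup_{|x|\le R}|g(x)|\big)-1\Big)+\frac1R.$$

So $\mu_0,\dots,\mu_{k-1}$ are small. Hence $\mu_k$ is small.

*Step 3: contradiction.* For even $c$, the coefficient of $s^c$ in $\mu_k$ is $\alpha_c$. For odd $c\ge3$, the arithmetic–geometric mean inequality gives $\alpha_c\rho^c\le\alpha_{c-1}\rho^{c-1}+\alpha_{c+1}\rho^{c+1}$. Therefore

$$1\le\alpha_1\rho_m+3\|\mu_k\|_m,$$

and the right side tends to zero. □

## D Extension 2: Limits of Further Generalization

**Proof of Proposition 3.** (i) Take $T=L+\epsilon_T$, $O=bL+\epsilon_O$ and $Z=W$, with standard normal noises. For $0<\delta<1/(1+b^2)$, put $\beta=-\delta b/(1-\delta)$. Comparing covariances shows that $(\epsilon_T,\epsilon_O)$ has the law of

$$(G+\epsilon_T',\ \ bG+\beta\epsilon'_T+\epsilon_O')$$

for suitable independent Gaussian $G,\epsilon_T',\epsilon_O'$ with $\operatorname{Var}G=\delta$. With $L'=L+G$, the model $T=L'+\epsilon_T'$, $O=\beta T+(b-\beta)L'+\epsilon_O'$, $Z=W$ has the same law and has effect $\beta$.

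(ii) Write $W=g(L,\epsilon_Z)$, and put $L'=\epsilon_T$ and $\epsilon_T'=L$. Then $T=L'+\epsilon_T'$, $O=(m_{OT}+b)T-bL'+\epsilon_O$ and $Z=g(T-L',\epsilon_Z)$.

(iii) Take $T=L+\epsilon_T$, $O=bL+\epsilon_O$ and $Z=L+\epsilon_Z$, with $L$ and $\epsilon_T$ standard exponential. For $\alpha\in(0,1)$, put

$$S=\min\Big(\frac L\alpha,\frac{\epsilon_T}{1-\alpha}\Big),\qquad L'=(L-\alpha S)-(\epsilon_T-(1-\alpha)S).$$

By memorylessness, $S$ is exponential and independent of $L'$. Both brackets in $L'$ are nonnegative, and one of them is zero. With $\gamma(x)=\max(x,0)-\alpha|x|$, it follows that

$$T=|L'|+S,\qquad O=\alpha b\,T+b\gamma(L')+\epsilon_O,\qquad Z=\alpha T+\gamma(L')+\epsilon_Z.$$

This model has effect $\alpha b$. □

## E Causal Effect Estimation

**Proof of Theorem 7.** Let $\varphi$ and $\hat\varphi$ be the true and empirical characteristic functions, and put $\eta=(\hat\varphi-\varphi)/\varphi$. Almost surely, $\eta\to0$ uniformly on $\Omega$. Also, $\eta$ is an average of $N$ independent, identically distributed, centered and uniformly bounded functions, so $\mathbb E\|\eta\|_{L^2(\Omega)}^2=O(1/N)$.

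Once $\sup|\eta|\le1/2$, we have $\hat\psi-\psi_X=\log(1+\eta)$ and $|\log(1+\eta)-\eta|\le|\eta|^2$. Hence

$$\|\hat\psi-\psi_X-\eta\|_{L^1(\Omega)}=O_P(1/N).\tag{7}$$

The three sums over $j$ in Sec. 6 are quadratic in $Q$ or in $\hat n$. Taking real parts where necessary, their finitely many coefficients are bounded real-quadratic functionals of $\hat\psi\in L^1(\Omega)$, because of the bounds $2^{-j}$. By (7), each differs from its population value by a bounded real-linear functional of $\eta$ plus $O_P(1/N)$. The central limit theorem makes these coefficients jointly asymptotically normal at rate $\sqrt N$.

It remains to check that $\hat m$ is a smooth function of the coefficients near their population values.

- In Step 1, the population objective vanishes at $Q$ iff $Q(\partial)\psi_X=0$ on $\Omega$. The form $(n\cdot x)(r\cdot x)$ has this property, and by Thm. 1 only its multiples do. So the smallest eigenvalue of the objective is simple, and the minimizer is smooth up to sign.
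- In Step 2, $n$ and $r$ are linearly independent, so the matrix of this form has one positive, one zero and one negative eigenvalue. The two computed vectors are therefore smooth, and in the population they are multiples of $n$ and $r$. Inequality (4) is strict, so the labeling is locally constant.
- In Step 3, the signs chosen earlier do not affect the ratio. By Thm. 2, the population denominator is positive and the population ratio is $m_{OT}$.

The delta method completes the proof. □
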